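# The Exact Limits of Regularization in Sparse PCA

Claude

*Autonomous unpublished manuscript*

## Abstract

Semidefinite estimators of a $k$-dimensional sparse principal subspace maximize explained variance minus a regularizer. We determine the best accuracy attainable by any regularizer for which the program can be solved in polynomial time. The setting is the spiked model with spike $\theta$, aspect ratio $p/n\to\gamma$, and sparsity between $n^{1/2+c}$ and $o(n/\log p)$. The optimal squared Frobenius risk tends to $k(1-\omega_*^2)$ for an explicit $\omega_*(\theta,\gamma)$. A new convex regularizer, based on the Bures distance, gives the upper bound. The lower bound covers all regularizers, convex or not, and assumes the conjectured hardness of detecting a sparse negative spike. Under this assumption the oracle property has a sharp threshold at $\theta_c=\gamma+2\sqrt\gamma$. Above it, one convex program returns the oracle estimator exactly. Below it, no tractable regularizer is even consistent, although a two-stage method recovers the oracle estimator for every $\theta>\sqrt\gamma$.

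## 1 Introduction

Sparse PCA estimates the projection matrix $\Pi^*$ onto the top $k$ eigenvectors of a $p\times p$ covariance matrix from $n$ samples, assuming that these eigenvectors involve at most $s$ variables. A leading approach relaxes the set of projection matrices to its convex hull, the Fantope, and adds a regularizer [1, 12, 20]. The usual choice is the entrywise $\ell_1$ norm. Gu, Wang and Liu [14] proposed a different regularizer in order to obtain the *oracle property*: the solution should equal PCA computed on the true support.

The guarantees in [14, 17, 20] concern $s=O(\sqrt{n/\log p})$. For larger $s$, known negative results treat particular relaxations [16, 18, 23], or regimes in which all efficient algorithms are believed to fail [7, 22]. Yet large $s$ need not be hard. If $\Sigma=I+\theta\Pi^*$ and $p/n\to\gamma$, then PCA is informative above the spectral threshold $\theta=\sqrt\gamma$ [3, 6, 19], and a second stage can finish the job, in the spirit of [24]. This leaves open how much a better regularizer could achieve by itself.

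We answer this question exactly. Put $\theta_c=\gamma+2\sqrt\gamma$ and

$$
\omega(b)=\frac{1-b^2}{1+\theta b^2},\qquad b_*=\min\Big\{1,\ \frac{(\theta_c-\theta)_+}{(1+\theta)\sqrt\gamma}\Big\},\qquad \omega_*=\omega(b_*).
$$

Under a hardness hypothesis from [13], we prove that

$$
\inf_{f\ \text{tractable}}\ \limsup_{n\to\infty}\ \sup_{\Pi^*}\ \mathbb E\|\widehat\Pi_f-\Pi^*\|_F^2=k(1-\omega_*^2),
$$

where $\widehat\Pi_f$ is the estimator with regularizer $f$. For $\sqrt\gamma<\theta<\theta_c$, regularization therefore improves strictly on PCA but cannot reach consistency. We also show, with no hypothesis, that a convex regularizer has the oracle property for every $\theta>\theta_c$.

The closest earlier work is that of Bandeira, Kunisky and Wein [4]. They hid a structured vector in the top eigenspace of a random matrix to show that certain optimal *values* are hard to certify. We borrow their construction. A general regularized estimator need not certify anything, however, and bounding its *accuracy* takes two further steps. One is an inequality obtained by comparing many sparsity levels. The other is a Hankel structure shared by all regularized estimators. Optimal convex procedures have been characterized in regression [5, 10], and the accuracy of specific semidefinite programs was studied in [15]. We know of no earlier exact characterization over all tractable regularizers in PCA.

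Section 2 defines the estimators, Section 3 states the results, Section 4 discusses computation, and Section 5 concludes. The proofs are in the appendices.

**Notation.** We write $\langle A,B\rangle=\operatorname{tr}(A^\top B)$. The spectral, Frobenius and entrywise $\ell_1$ norms are $\|A\|_2$, $\|A\|_F$ and $\|A\|_{1,1}$. For $A\succeq0$, the sum of its $k$ largest eigenvalues is $\|A\|_{(k)}$. The relation $a_n\ll b_n$ means $a_n/b_n\to0$. We abbreviate $\ell=1+\theta$ and $\lambda_+=(1+\sqrt\gamma)^2=1+\theta_c$.

## 2 The Proposed Estimators

### 2.1 Problem Definition

We observe $n$ independent samples from $N(0,\Sigma)$, where

$$
\Sigma=I+\theta\Pi^*,\qquad \Pi^*=UU^\top,\qquad U^\top U=I_k .
$$

The sample covariance is $\widehat\Sigma$, and $S=\{i:\Pi^*_{ii}>0\}$ is the support. Let $\mathcal P_s$ be the set of rank-$k$ projection matrices with $|S|\le s$, following [21]. The parameters $k$ and $\theta>0$ are fixed, and for some $c>0$,

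$$
p/n\to\gamma\in(0,\infty),\qquad n^{1/2+c}\le s\ll n/\log p .
$$

The *oracle estimator* $\widehat\Pi_O$ projects onto the top $k$ eigenvectors of $\widehat\Sigma_{SS}$, padded with zeros.

### 2.2 A Family of Sparse PCA Estimators

Let $\mathcal F^k=\{\Pi:0\preceq\Pi\preceq I,\ \operatorname{tr}\Pi=k\}$ be the Fantope. A *regularizer* is any lower semicontinuous $f:\mathcal F^k\to\mathbb R\cup\{\infty\}$ that is finite somewhere. It may depend on $n,p,k,s,\theta$, but not on the data. We consider any measurable solution

$$
\widehat\Pi_f\in\operatorname*{argmin}_{\Pi\in\mathcal F^k}\ -\langle\widehat\Sigma,\Pi\rangle+f(\Pi), \tag{1}
$$

and define $V(A)=\max_{\Pi\in\mathcal F^k}\{\langle A,\Pi\rangle-f(\Pi)\}$.

**Definition 1.** A regularizer is *tractable* if $V(A)-V(0)$ can be computed to within $1/n$ in polynomial time whenever $0\preceq A\preceq nI$.

This includes the convex estimators of [12, 14, 17, 20], and any efficiently solvable lifted relaxation whose objective depends on the data only through $\langle\widehat\Sigma,\Pi\rangle$. It also suffices that a maximizer $\Pi(A)$ can be computed in polynomial time. Indeed, $V(A)-V(0)=\int_0^1\langle A,\Pi(rA)\rangle\,dr$, and the integrand is monotone and bounded.

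### 2.3 Two Convex Regularizers

The *convex $\ell_0$ estimator* uses $f=\mu\rho$, where

$$
\rho(\Pi)=\sum_{i=1}^p\frac{\|\Pi e_i\|_2^2}{\Pi_{ii}},\qquad 0/0:=0. \tag{2}
$$

The function $\rho$ is convex, and on projection matrices it equals the number of nonzero rows. The same quadratic-over-linear terms appear in relaxations of cardinality constraints [8]; see also [11] for related exact relaxations.

The *Bures estimator* uses

$$
f(\Pi)=\mu\min\big\{d_B^2(\Pi,Y):\ Y\in\mathcal F^k,\ \|Y\|_{1,1}\le s\sqrt k\big\}. \tag{3}
$$

Here $d_B$ is the Bures distance [9], which on $\mathcal F^k$ is given by

$$
d_B^2(\Pi,Y)=2k-2\max\Big\{\operatorname{tr}X:\begin{pmatrix}\Pi&X\\X^\top&Y\end{pmatrix}\succeq0\Big\}.
$$

This formula shows that (3) is convex. The estimator interpolates between PCA at $\mu=0$ and the standard $\ell_1$-constrained relaxation at $\mu=\infty$.

## 3 Statistical Properties of the Proposed Estimators

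### 3.1 Oracle Property of the Convex $\ell_0$ Estimator

**Theorem 1.** *Let $\theta>\theta_c$ and $\log p/n\ll\mu\ll\min_{i\in S}\Pi^*_{ii}$. With probability tending to one, $\widehat\Pi_O$ is the unique solution of (1) with $f=\mu\rho$. In particular, the solution has rank $k$ and support $S$.*

The magnitude condition involves only the diagonal of $\Pi^*$, at level $\log p/n$. The condition in [14] involves every entry of $\Pi^*_{SS}$, at level $\sqrt{\log p/n}$.

For comparison, a two-stage method needs only $\theta>\sqrt\gamma$. The PCA projection satisfies $U^\top\widehat\Pi_{\rm PCA}U\to\omega(\sqrt\gamma/\theta)I_k$ in probability [6, 19]. Its compression to the orthogonal complement of $U$ is rotationally invariant, and so has diagonal entries $O_P(\log p/n)$ uniformly. Thresholding the diagonal of $\widehat\Pi_{\rm PCA}$ at $\mu$ thus recovers $S$ under the same magnitude condition.

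### 3.2 Exact Accuracy of the Bures Estimator

**Theorem 2.** *Let $\theta>\sqrt\gamma$ and fix $b\in(b_*,\sqrt\gamma/\theta)$. Use (3) with*

$$
\mu=(1+\sqrt\gamma\,b)\big(\sqrt\gamma/b-\theta\big)\sqrt{\omega(b)} .
$$

*Uniformly over $\mathcal P_s$, every solution of (1) is within $o_P(1)$ in Frobenius norm of a rank-$k$ projection matrix, and $\langle\widehat\Pi_f,\Pi^*\rangle\to k\,\omega(b)$ in probability.*

The interval for $b$ is nonempty, since for $\theta<\theta_c$ the inequality $b_*<\sqrt\gamma/\theta$ rearranges to $(\theta-\sqrt\gamma)^2>0$. As $b$ decreases through it, the normalized overlap rises from that of PCA to $\omega_*$.

### 3.3 Optimality within the Family

A matching lower bound must use tractability. The indicator of the convex hull of $\mathcal P_s$ is a convex regularizer, and it yields a consistent estimator [21]. We use the following assumption.

**Hypothesis H.** *Fix any $\epsilon\in(0,1/2)$ and $a\in(1/2,1)$, and put $d=\lceil\epsilon p\rceil$ and $t=\lceil p^a\rceil$. Let $x$ have independent entries equal to $\pm t^{-1/2}$ with probability $t/(2p)$ each, and zero otherwise. Given $p-d$ independent samples, no randomized polynomial-time test distinguishes $N(0,I)$ from $N(0,I-(1-\epsilon^2)xx^\top)$ with both error probabilities tending to zero.*

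On the vanishing event that the second covariance is not positive definite, it is replaced by $I$. As usual, algorithms may use real arithmetic and Gaussian sampling. Ding, Kunisky, Wein and Bandeira [13, Theorem 2.3] support the hypothesis by proving that the low-degree likelihood ratio is bounded at every degree $o(t^2/p)$.

**Theorem 3.** *Assume Hypothesis H. For every $\theta>0$ and every tractable $f$,*

$$
\liminf_{n\to\infty}\ \inf_{\Pi^*\in\mathcal P_s}\ \mathbb E\Big[\langle\widehat\Pi_f,\Pi^*\rangle-\omega_*\|\widehat\Pi_f\|_{(k)}\Big]\le0. \tag{4}
$$

*This remains true if the infimum is restricted to matrices with $\min_{i\in S}\Pi^*_{ii}\ge1/s$.*

**Corollary 1.** *Under Hypothesis H, with $f$ ranging over tractable regularizers,*

$$
\sup_f\liminf_n\inf_{\mathcal P_s}\mathbb E\langle\widehat\Pi_f,\Pi^*\rangle=k\omega_*,\qquad
\inf_f\limsup_n\sup_{\mathcal P_s}\mathbb E\|\widehat\Pi_f-\Pi^*\|_F^2=k(1-\omega_*^2).
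$$

Table 1 evaluates the overlap formula. Three remarks follow.

**Table 1.** Limiting normalized overlap for $\gamma=1$.

| $\theta$ | 1.5 | 2 | 2.5 | 3 |
|---|---|---|---|---|
| PCA | 0.333 | 0.500 | 0.600 | 0.667 |
| Supremum over tractable regularizers | 0.416 | 0.727 | 0.932 | 1 |
| Oracle | 1 | 1 | 1 | 1 |

First, $\theta_c$ is the sharp threshold for the oracle property on the restricted class in Theorem 3. Theorem 1 applies to this class when $\theta>\theta_c$. When $\theta<\theta_c$ we have $\omega_*<1$, whereas $\widehat\Pi_O$ is consistent.

Second, (4) also limits the usual rounding step. Let $k=1$, $\Pi^*=vv^\top$, and let $\widehat v$ be the leading eigenvector of $\widehat\Pi_f$. Then $\langle\widehat\Pi_f,\Pi^*\rangle\ge\|\widehat\Pi_f\|_2\langle\widehat v,v\rangle^2$. So for no $\eta>0$ can both $\|\widehat\Pi_f\|_2\ge\eta$ and $\langle\widehat v,v\rangle^2\ge\omega_*+\eta$ hold with probability tending to one uniformly.

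Third, the bound concerns the matrix paired with $\widehat\Sigma$ in (1). It does not restrict arbitrary post-processing or auxiliary variables. In fact, the proof of Theorem 2 shows that the auxiliary matrix $Y$ in (3) is consistent for all $\theta>\sqrt\gamma$.

## 4 Optimization

Both estimators are semidefinite programs of polynomial size. For (2), maximize $\langle\widehat\Sigma,\Pi\rangle-\mu\sum_i r_i$ subject to $\Pi\in\mathcal F^k$, $0\le r_i\le2$ and $\|\Pi e_i\|_2^2\le r_i\Pi_{ii}$. For (3), solve

$$
\max\ \langle\widehat\Sigma,\Pi\rangle+2\mu\operatorname{tr}X\quad\text{subject to}\quad
\Pi,Y\in\mathcal F^k,\quad \|Y\|_{1,1}\le s\sqrt k,\quad \begin{pmatrix}\Pi&X\\X^\top&Y\end{pmatrix}\succeq0. \tag{5}
$$

The feasible sets are polynomially bounded. Within their affine hulls, they contain balls of inverse-polynomial radius around $\Pi=Y=kI/p$, $X=0$, $r_i=1$. The ellipsoid method therefore shows that both regularizers are tractable.

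## 5 Conclusion

Under Hypothesis H, we have found the exact minimax risk of tractable regularized estimators and the exact threshold for their oracle property. The threshold is the point at which the population eigenvalue $1+\theta$ passes the edge $\lambda_+$ of the sample noise spectrum. The lower bound extends to every covariance class containing our model. The exact risk for unequal spikes or a general background covariance remains open.

## Appendix A. Proof of Theorem 1

In all appendices, write $A=\widehat\Sigma=\Sigma^{1/2}W\Sigma^{1/2}$. Here $W=Z^\top Z/n$ is a *white Wishart matrix*, with $Z$ an $n\times p$ standard Gaussian matrix. Put

$$
P=I-\Pi^*,\qquad C=PAP,\qquad N=PAU .
$$

The law of $A$ is invariant under conjugation by the group $\mathcal G$ of orthogonal matrices $O$ with $OU=U$.

We use the following standard facts [2]. The norm $\|W\|_2$ converges in probability to $\lambda_+$, and each of its moments is bounded. The spectrum of $W$ converges to the Marchenko–Pastur law $\nu_\gamma$. The measure $\sigma(dx)=x\,\nu_\gamma(dx)$ is the semicircle law with center $1+\gamma$ and radius $2\sqrt\gamma$.

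**Lemma 1.** *Let $g$ be continuous on a neighborhood of $[0,\lambda_+]$. In probability, uniformly in $\Pi^*$,*

$$
U^\top AU\to\ell I_k,\qquad \|C\|_2\to\lambda_+,\qquad N^\top g(C)N\to\ell\gamma\Big(\int g\,d\sigma\Big)I_k .
$$

*Proof.* The first claim is the law of large numbers. The second holds because $C$ is white Wishart in dimension $p-k$. For the third, $N=\sqrt\ell\,(ZP)^\top ZU/n$, and $ZU$ is independent of $ZP$. Given $ZP$, the matrix $N^\top g(C)N$ has mean $\ell n^{-1}\operatorname{tr}(Cg(C))I_k$, and its entries have variance $O_P(1/n)$. The Marchenko–Pastur law gives the limit. ∎

*Proof of Theorem 1.* Write $R=\widehat\Pi_O$ and $Q=I-R$. Since $|S|=o(n)$, the Davis–Kahan theorem gives $\|R-\Pi^*\|_2=O_P(\sqrt{|S|/n})=o_P(1)$.

Decompose $RU=U(U^\top RU)+PRU$. Each column of $PRU$ has norm $O_P(\sqrt{|S|/n})$ and is rotationally invariant in a space of dimension $|S|-k$. Its largest entry is therefore $O_P(\sqrt{\log p/n})$. As $R_{ii}\ge\|e_i^\top RU\|_2^2$, we obtain

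$$
r_{\min}:=\min_{i\in S}R_{ii}\ge(1-o_P(1))\min_{i\in S}\Pi^*_{ii}.
$$

The variables outside $S$ are standard Gaussian and independent of those in $S$. Conditioning on the latter gives

$$
\xi:=\max_{j\notin S}\|RAe_j\|_2=O_P(\sqrt{\log p/n}).
$$

Now take any $\Pi\in\mathcal F^k$. The matrices $Q\Pi Q$ and $R(I-\Pi)R$ are positive semidefinite with the same trace $\delta$, and $\delta=0$ only if $\Pi=R$. We have

$$
\langle A,\Pi-R\rangle=\langle A,Q\Pi Q\rangle-\langle A,R(I-\Pi)R\rangle+2\langle QAR,\Pi\rangle .
$$

By Lemma 1, the first two terms total at most $(\lambda_+-\ell+o_P(1))\delta$, uniformly in $\Pi$. The rows of $QAR$ in $S$ vanish, and the other rows have norm at most $\xi$. Since $\sum_{j\notin S}\Pi_{jj}\le\delta$,

$$
2\langle QAR,\Pi\rangle\le2\xi\sum_{j\notin S}\|\Pi e_j\|_2\le\mu\sum_{j\notin S}\frac{\|\Pi e_j\|_2^2}{\Pi_{jj}}+\frac{\xi^2}{\mu}\,\delta .
$$

For $i\in S$, use $\|\Pi e_i\|_2^2/\Pi_{ii}\ge2y^\top\Pi e_i-\Pi_{ii}\|y\|_2^2$ with $y=Re_i/R_{ii}$. This gives

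$$
\frac{\|\Pi e_i\|_2^2}{\Pi_{ii}}\ge1-\frac{[R(I-\Pi)R+Q\Pi Q]_{ii}}{R_{ii}} .
$$

The sum over $S$ is at least $\rho(R)-2\delta/r_{\min}$. Hence the objective in (1) at $\Pi$ exceeds its value at $R$ by at least

$$
\Big(\theta-\theta_c-o_P(1)-\frac{\xi^2}{\mu}-\frac{2\mu}{r_{\min}}\Big)\delta .
$$

The coefficient tends to $\theta-\theta_c>0$ in probability. ∎

## Appendix B. Proof of Theorem 2

Let $\zeta=1+\gamma+\sqrt\gamma(b+1/b)>\lambda_+$. The semicircle law satisfies

$$
\int\frac{\sigma(dx)}{\zeta-x}=\frac b{\sqrt\gamma},\qquad \int\frac{\sigma(dx)}{(\zeta-x)^2}=\frac{b^2}{\gamma(1-b^2)} .
$$

Put $T=(\zeta I-C)^{-1}N$ and $D=\zeta I_k-U^\top AU-N^\top T$. By Lemma 1,

$$
(U+T)^\top(U+T)\to\omega(b)^{-1}I_k,\qquad D\to\Delta I_k,
$$

where

$$
\Delta=\zeta-\ell(1+\sqrt\gamma\,b)=(1+\sqrt\gamma\,b)(\sqrt\gamma/b-\theta).
$$

The restrictions on $b$ give $0<\Delta<\zeta-\lambda_+$, and $\mu=\Delta\sqrt{\omega(b)}$. By the Schur complement formula, $\zeta I-A\succ0$ with probability tending to one, and

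$$
G:=(\zeta I-A)^{-1}=P(\zeta I-C)^{-1}P+(U+T)D^{-1}(U+T)^\top . \tag{6}
$$

In particular, $\|G\|_2=O_P(1)$ and $\mu GU=\sqrt{\omega(b)}\,(U+T)+o_P(1)$.

The columns of $T$ have bounded norm and $\mathcal G$-invariant laws, so $\max_{ij}|T_{ij}|=O_P(\sqrt{\log p/p})$. Uniformly over feasible $Y$, it follows that $\langle TT^\top,Y\rangle=O_P(s\log p/p)=o_P(1)$. With $\delta=k-\langle\Pi^*,Y\rangle\ge0$, equation (6) and Cauchy–Schwarz yield

$$
\langle G,Y\rangle\le\frac k\Delta-\Big(\frac1\Delta-\frac1{\zeta-\lambda_+}\Big)\delta+o_P(1). \tag{7}
$$

Factor the block matrix in (5), so that $\Pi=L_1L_1^\top$, $Y=L_2L_2^\top$ and $X=L_1L_2^\top$. Completing the square, the objective of (5) equals

$$
\zeta k+\mu^2\langle G,Y\rangle-\|G^{-1/2}(L_1-\mu GL_2)\|_F^2 . \tag{8}
$$

The choice $L_2=U$ and $L_1=(U+T)(I_k+T^\top T)^{-1/2}$ is feasible, because $\|\Pi^*\|_{1,1}\le s\|\Pi^*\|_F=s\sqrt k$. Its value is $\zeta k+\mu^2k/\Delta+o_P(1)$.

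By (7) and (8), every maximizer therefore has $\delta=o_P(1)$ and $\|L_1-\mu GL_2\|_F=o_P(1)$. Since $\|Y-\Pi^*\|_F^2\le2\delta$, we conclude that in Frobenius norm

$$
\widehat\Pi_f=\mu^2G\Pi^*G+o_P(1)=\omega(b)(U+T)(U+T)^\top+o_P(1).
$$

The columns of $\sqrt{\omega(b)}(U+T)$ are asymptotically orthonormal, and $U^\top T=0$. Both claims follow. ∎

## Appendix C. Proof of Theorem 3

If $\theta\ge\theta_c$, then $\omega_*=1$ and (4) follows from Ky Fan's inequality. Assume $\theta<\theta_c$, and write $\widehat\Pi=\widehat\Pi_f$. The function $V$ is convex and $k$-Lipschitz in spectral norm. For every symmetric $A'$,

$$
V(A')\ge V(A)+\langle A'-A,\widehat\Pi\rangle. \tag{9}
$$

We will apply (9) to rotations of $A$ and of the rank-one update

$$
\mathcal L_u(A)=A+\frac{(\lambda_+I-A)uu^\top(\lambda_+I-A)}{\lambda_+-1}.
$$

If $u$ is a unit vector with $u^\top Au=1$, this update makes $u$ an eigenvector with eigenvalue $\lambda_+$.

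### C.1 Planting a vector at the spectral edge

The map in the next lemma is adapted from [4]. The new point is part (ii), which compares its output with a positive semidefinite update.

**Lemma 2.** *For each $\eta>0$, there are $\epsilon\in(0,1/2)$ and a randomized polynomial-time map from the samples in Hypothesis H to a matrix $W'\succeq0$ with the following properties.*

*(i) Under the null, $W'$ is white Wishart.*

*(ii) Under the alternative, $W'$ can be coupled with a white Wishart $W$, independent of $x$, so that for every $\Gamma=\Gamma(W,x)\succeq0$ with $\operatorname{tr}\Gamma\le1$,*

$$
\mathbb P\big(\langle W'-\mathcal L_x(W),\Gamma\rangle\ge-\eta\big)\to1 .
$$

*Proof.* Let $\mathcal E'$ be the $d$-dimensional orthogonal complement of the samples. Draw $O'$ uniformly among orthogonal matrices whose first $d$ columns span $\mathcal E'$. Independently, draw the decreasingly ordered eigenvalues $\Lambda$ of a white Wishart matrix. Output $W'=O'\Lambda O'^\top$. Under the null, $O'$ is Haar distributed, which proves (i).

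*The planted subspace.* Under the alternative, $\mathcal E'$ is the image of a uniform subspace under the inverse square root of the covariance. Given $x$, it is thus distributed as the span of $d$ independent $N(0,I+\beta xx^\top)$ vectors, where $\beta\to(1-\epsilon^2)/\epsilon^2$. This is the row space of $Z'+\sqrt\beta\,gx^\top$, with $Z'$ and $g\in\mathbb R^d$ standard Gaussian.

Rotate the rows so that $g$ lies on the first axis, and let $y$ be the normalized first row. The other rows are independent standard Gaussian vectors. Hence, given $(x,y)$, the space $\mathcal E'$ is uniform among $d$-dimensional subspaces containing $y$. Since $\beta\|g\|_2^2/p\to(1-\epsilon^2)/\epsilon$, we have $\|y-x\|_2\le2\sqrt\epsilon$ with probability tending to one.

*The coupling.* Let $W=O\Lambda O^\top$, with $O$ Haar and independent of $(x,y,\Lambda)$. Let $\mathcal E$ be the span of its first $d$ columns. Round the remaining eigenvalues down to multiples of $\epsilon$ to obtain $\overline W$, and group the corresponding columns by their rounded values. With probability tending to one, the number $J$ of groups is at most a constant. We work on this event, which depends only on $\Lambda$.

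Let the columns of $F\in\mathbb R^{p\times J}$ be the normalized projections of $y$ onto the spans of the groups. Then $\overline WF=FD$ for a diagonal $D\preceq\Lambda_{dd}I$, and $FF^\top y=y-P_{\mathcal E}y$, where $P_{\mathcal E}$ projects onto $\mathcal E$. Draw a uniform orthonormal $J$-frame $\Xi$ in $\mathcal E\cap y^\perp$, and let

$$
R=I-(F-\Xi)(F-\Xi)^\top .
$$

This reflection exchanges $F$ and $\Xi$. Thus $Ry\in\mathcal E$, that is, $y\in R\mathcal E$.

Given $(x,y,\Lambda)$, the law of $RO$ is invariant under left multiplication by orthogonal matrices fixing $y$. It is also invariant under orthogonal changes of its first $d$ columns. Together these operations act transitively on the orthogonal matrices whose first $d$ columns span a space containing $y$. The law of $O'$ has the same invariances, so the two laws agree. We may therefore set $W'=RWR$.

*The comparison.* If $M$ is determined by $(x,y,\Lambda,O)$, then $\mathbb E_\Xi\|\Xi^\top M\|_F^2\le J\|M\|_F^2/(d-1)$. Put $R_0=I-FF^\top$, and apply this bound to $\Gamma^{1/2}$ and to $WR_0\Gamma^{1/2}$. We get $R\Gamma^{1/2}=(R_0+\Xi F^\top)\Gamma^{1/2}+o_P(1)$ in Frobenius norm, and then

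$$
\langle W',\Gamma\rangle=\langle R_0WR_0+F\,\Xi^\top W\Xi\,F^\top,\Gamma\rangle+o_P(1).
$$

Now $\Xi^\top W\Xi\succeq\Lambda_{dd}I$ and $R_0WR_0\succeq\overline W-FDF^\top$. With $H=F(\Lambda_{dd}I-D)F^\top\succeq0$, this gives

$$
\langle W',\Gamma\rangle\ge\langle W+H,\Gamma\rangle-\epsilon-o_P(1).
$$

By Cauchy–Schwarz, $H\succeq Hyy^\top H/(y^\top Hy)$. Moreover, $Hy=(\Lambda_{dd}I-\overline W)(y-P_{\mathcal E}y)$.

Let $n\to\infty$ and then $\epsilon\to0$. We have $\Lambda_{dd}\to\lambda_+$, while $\|P_{\mathcal E}y\|_2$, $\|y-x\|_2$ and $\|W-\overline W\|_2$ tend to zero. Also $x^\top Wx\to1$. Hence $Hy-(\lambda_+I-W)x\to0$ and $y^\top Hy\to\lambda_+-1$. For each fixed $\epsilon$, these errors are bounded, with probability tending to one, by constants that vanish with $\epsilon$. A sufficiently small $\epsilon$ proves (ii). ∎

### C.2 An inequality from many sparsity levels

Fix an integer $m\ge2$, and let $t=\lceil p^a\rceil$ with $1/2<a<1/2+c$. A *block* is a unit vector with $t$ nonzero entries, each equal to $\pm t^{-1/2}$.

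We put the following prior on $U$. Draw blocks $u_{ij}$, for $i\le k$ and $j\le m$, uniformly subject to having disjoint supports. Independently draw $M_1,\dots,M_k\in\{2,\dots,m\}$ with $\mathbb P(M_i=M)\propto1/M$. Column $i$ of $U$ is

$$
M_i^{-1/2}\sum_{j\le M_i}u_{ij}.
$$

For large $n$ we have $kmt\le s$, so the prior is supported on the restricted class in Theorem 3. From now on, $\mathbb E$ includes the prior. Write $\mathbb E_M$ when $M_1$ is set to $M\in\{1,\dots,m\}$, and define

$$
\varphi_M=\mathbb E_MV(A),\qquad \varphi_M^+=\mathbb E_MV(\mathcal L_{u_{1m}}(A))\quad(M<m).
$$

**Lemma 3.** *Under Hypothesis H, $\liminf_n\sum_{M=1}^{m-1}(\varphi^+_M-\varphi_M)\le0$.*

*Proof.* Suppose the sum is at least $3\delta>0$ for all large $n$. Let $\overline V(A)$ be the average of $V(\pi A\pi^\top)$ over signed permutation matrices $\pi$. It is convex, is $k$-Lipschitz, and has a subgradient in $\mathcal F^k$ at every point. Sampling $n$ signed permutations computes $\overline V(A)-V(0)$ up to $o_P(1)$ whenever $A\succeq0$ has bounded norm.

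Fix one realization of the blocks, and let $B_\iota=\Sigma^{1/2}$ for $\iota=(M_1,\dots,M_k)$. By symmetry, the sum in the lemma equals

$$
\sum_\iota c_\iota\Big(\mathbb E\,\overline V(\mathcal L_u(B_\iota WB_\iota))-\mathbb E\,\overline V(B_\iota WB_\iota)\Big).
$$

Here the finitely many weights $c_\iota\ge0$ total $m-1$, and $u$ is any block disjoint from the fixed ones. As a function of $Z$, each variable inside an expectation has gradient norm $O(n^{-1/2}(1+\|W\|_2)^{3/2})$. By the Gaussian Poincaré inequality, its variance is $O(1/n)$.

Form $W'$ by Lemma 2 with $\eta=\delta/(mk\ell)$. Draw an independent white Wishart $W''$, and compute

$$
\mathcal T=\sum_\iota c_\iota\big(\overline V(B_\iota W'B_\iota)-\overline V(B_\iota W''B_\iota)\big).
$$

Under the null, $\mathcal T=o_P(1)$.

Under the alternative, $x$ has $t(1+o_P(1))$ nonzero entries, of which $o_P(t)$ meet the fixed blocks. So $\|x-u\|_2=o_P(1)$ for some block $u=u(x)$ disjoint from them. Since $B_\iota u=u$, we have $B_\iota\mathcal L_u(W)B_\iota=\mathcal L_u(B_\iota WB_\iota)$.

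Let $\Psi\in\mathcal F^k$ be a subgradient of $\overline V$ at this matrix. Lemma 2 with $\Gamma=B_\iota\Psi B_\iota/(k\ell)$ gives

$$
\overline V(B_\iota W'B_\iota)\ge\overline V(\mathcal L_u(B_\iota WB_\iota))-k\ell\eta-o_P(1).
$$

Hence $\mathcal T\ge2\delta-o_P(1)$. Thresholding $\mathcal T$ at $\delta$ contradicts Hypothesis H. ∎

**Lemma 4.** *Under Hypothesis H, there is $C_0=C_0(k,\theta,\gamma)$ such that*

$$
\liminf_n\ \frac1k\,\mathbb E\operatorname{tr}\big(U^\top\widehat\Pi(\lambda_+I-A)U\big)\le\frac{C_0}{\log m}.
$$

*Proof.* Condition on $M_1=M\ge2$. Let $v$ be the first column of $U$, and put $\tau=M^{-1/2}$. For $j\le M$, write $u_{1j}=\tau v+\sqrt{1-\tau^2}\,w_j$. The unit vectors $w_j$ are orthogonal to $U$. Averaging over $j\le M$,

$$
\operatorname{avg}w_j=0,\qquad \|\operatorname{avg}w_jw_j^\top\|_2=1/(M-1)\le2\tau^2. \tag{10}
$$

Let $K_j=vw_j^\top-w_jv^\top$, so that $K_j^2=-vv^\top-w_jw_j^\top$. The rotation

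$$
R_j=I+\tau K_j+(1-\sqrt{1-\tau^2})K_j^2
$$

sends $w_j$ to $u_{1j}$ and $v$ to the normalized sum of the other $M-1$ blocks. It fixes the other columns of $U$. Thus $R_jAR_j^\top$ is a sample covariance matrix with block $j$ removed from the signal. Consequently,

$$
A_j:=R_j\mathcal L_{w_j}(A)R_j^\top=\mathcal L_{u_{1j}}(R_jAR_j^\top)\quad\text{satisfies}\quad\mathbb E_MV(A_j)=\varphi^+_{M-1}.
$$

We expand $\operatorname{avg}A_j$ in $\tau$. Remainders are in spectral norm, with implied constants that are fixed polynomials in $\|A\|_2$ and do not depend on $M$. Let $q=\operatorname{avg}w_j^\top Aw_j$, which tends to $1$ in $L^2$. The first-order term vanishes by (10), and

$$
\begin{aligned}
\operatorname{avg}R_jAR_j^\top&=A+\tau^2\operatorname{avg}\big[K_jAK_j^\top+\tfrac12(K_j^2A+AK_j^2)\big]+O(\tau^3)\\
&=A+\tau^2\big[q\,vv^\top-\tfrac12(vv^\top A+Avv^\top)\big]+O(\tau^3).
\end{aligned}
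$$

For $y_j=R_j(\lambda_+I-A)w_j$, equation (10) likewise gives $\bar y:=\operatorname{avg}y_j=\tau(\lambda_+-q)v+O(\tau^2)$. Since $\operatorname{avg}y_jy_j^\top\succeq\bar y\bar y^\top$,

$$
\operatorname{avg}A_j-A\succeq\tau^2\big[\lambda_+vv^\top-\tfrac12(vv^\top A+Avv^\top)\big]-\big(O(\tau^3)+o_{L^1}(1)\big)I .
$$

Apply (9), using $\widehat\Pi\succeq0$ and $\operatorname{tr}\widehat\Pi=k$. For a constant $C_1=C_1(k,\theta,\gamma)$,

$$
\varphi^+_{M-1}-\varphi_M\ge\frac1M\,\mathbb E_M\big[v^\top\widehat\Pi(\lambda_+I-A)v\big]-C_1M^{-3/2}-o(1).
$$

Sum over $M=2,\dots,m$. The left side is the sum in Lemma 3 plus $\varphi_1-\varphi_m$. The latter is bounded independently of $m$, because $0\le V(A)-V(0)\le k\|A\|_2$. The series $\sum M^{-3/2}$ converges. Dividing by $\sum_{M=2}^m1/M$ proves the claim for the first column. The columns are exchangeable under the prior, so the lemma follows. ∎

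### C.3 The Hankel structure

Let $q_j$ be the orthonormal polynomials of $\sigma$. They satisfy $q_{-1}=0$, $q_0=1$ and $(x-1-\gamma)q_j=\sqrt\gamma(q_{j-1}+q_{j+1})$. Define the $p\times k$ matrices

$$
Z_0=\sqrt\ell\,U,\qquad Z_j=q_{j-1}(C)N/\sqrt{\ell\gamma}\quad(j\ge1).
$$

For $i,j\ge1$ we have $U^\top Z_j=0$ and $AZ_j=CZ_j+UN^\top Z_j$. Lemma 1 then gives $Z_i^\top Z_j\to\delta_{ij}I_k$ and

$$
AZ_j=(1+\gamma)Z_j+\sqrt\gamma(Z_{j-1}+Z_{j+1})+o(1),\qquad AU=\ell U+\sqrt{\ell\gamma}\,Z_1+o(1). \tag{11}
$$

All these quantities are bounded by polynomials in $\|A\|_2$, so the convergence holds in every $L^r$ with $r<\infty$.

Take a subsequence attaining the limit inferior in Lemma 4. By a diagonal argument, refine it so that the following limits exist:

$$
h_{ij}=\lim\tfrac1k\mathbb E\operatorname{tr}(Z_i^\top\widehat\Pi Z_j)\quad(i,j\ge0),\qquad \kappa=\lim\tfrac1k\mathbb E\|\widehat\Pi\|_{(k)}\le1.
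$$

**Lemma 5.** *There is a finite positive measure $\chi$ on $(-1,1)$ with $h_{ij}=\int x^{i+j}\chi(dx)$ for all $i,j\ge0$.*

*Proof.* Fix $i,j\ge1$ and let $K=Z_iZ_j^\top-Z_jZ_i^\top$. Then $e^{rK}\in\mathcal G$ for all real $r$. The map $\Phi_r(A)=e^{rK}Ae^{-rK}$ commutes with conjugation by $\mathcal G$. Given $U$, and with $O$ an independent Haar element of $\mathcal G$,

$$
\Phi_r(A)\overset d=\Phi_r(OAO^\top)=(Oe^{rK})A(Oe^{rK})^\top\overset d=A .
$$

By (9), $\mathbb E\langle\Phi_r(A)-A,\widehat\Pi\rangle\le0$ for every $r$. Its derivative at $r=0$ must vanish, which means

$$
\mathbb E\operatorname{tr}(Z_i^\top\widehat\Pi AZ_j)=\mathbb E\operatorname{tr}(Z_j^\top\widehat\Pi AZ_i).
$$

By (11), $h_{i,j-1}+h_{i,j+1}=h_{i-1,j}+h_{i+1,j}$. Hence, for all $i,j\ge0$, the difference $h_{i+1,j}-h_{i,j+1}$ is unchanged when both indices increase by one.

The matrix $(h_{ij})$ is positive semidefinite, and $\sum_{j\ge1}h_{jj}\le1$ by asymptotic orthonormality. Its entries therefore tend to zero along each diagonal, so all these differences vanish. Thus $h_{ij}$ depends only on $i+j$.

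By Hamburger's theorem, a positive semidefinite Hankel matrix is the moment matrix of a positive measure on $\mathbb R$. Since the even moments tend to zero, this measure is concentrated on $(-1,1)$. ∎

*Proof of Theorem 3.* Let $\alpha=\lim\frac1k\mathbb E\langle\widehat\Pi,\Pi^*\rangle=h_{00}/\ell$. Lemma 4 and (11) give

$$
\frac{\lambda_+-\ell}{\ell}\,h_{00}-\sqrt\gamma\,h_{01}\le\frac{C_0}{\log m}.
$$

Fix $b\in(0,b_*)$. Then $h_{01}\ge bh_{00}-\xi_m$, where $\xi_m=C_0/(\sqrt\gamma\log m)$.

The function $\psi(x)=bx/(1-bx)$ is increasing and convex on $(-1,1)$, and $1+\ell\psi(b)=1/\omega(b)$. Bounding $\psi$ below by its tangent at $b$ and using Lemma 5,

$$
\alpha+\sum_{j\ge1}b^jh_{0j}=\alpha+\int\psi\,d\chi\ge\frac{\alpha}{\omega(b)}-\psi'(b)\,\xi_m . \tag{12}
$$

Let $\widetilde U=U+\sqrt\ell\sum_{j=1}^rb^jZ_j$. The limit of $\|\widetilde U\|_2^2$ is $1+\ell\sum_{j\le r}b^{2j}\le1/\omega(b)$. Since $\widehat\Pi\succeq0$,

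$$
2\operatorname{tr}(U^\top\widehat\Pi\widetilde U)\le\frac{\langle\widehat\Pi,\Pi^*\rangle}{\omega(b)}+\omega(b)\,\|\widetilde U\|_2^2\,\|\widehat\Pi\|_{(k)} .
$$

Take expectations and divide by $k$. Let $n\to\infty$ along the subsequence, and then $r\to\infty$. Twice the left side of (12) is thus at most $\alpha/\omega(b)+\kappa$. Therefore

$$
\alpha\le\omega(b)\kappa+2\psi'(b)\,\xi_m .
$$

An infimum is at most a prior average, so the left side of (4) is at most $k\big(\omega(b)-\omega_*+2\psi'(b)\xi_m\big)$. Letting $m\to\infty$ and then $b\uparrow b_*$ proves the theorem. ∎

## Appendix D. Proof of Corollary 1

Since $\|\widehat\Pi_f\|_{(k)}\le k$, Theorem 3 bounds the limiting worst-case overlap by $k\omega_*$. Next, $\|\Pi\|_F^2-2\omega_*\|\Pi\|_{(k)}\ge-k\omega_*^2$ for every $\Pi\succeq0$. Hence

$$
\|\widehat\Pi_f-\Pi^*\|_F^2\ge k(1-\omega_*^2)-2\Big[\langle\widehat\Pi_f,\Pi^*\rangle-\omega_*\|\widehat\Pi_f\|_{(k)}\Big],
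$$

and Theorem 3 gives the lower bound on the risk.

If $\theta\le\sqrt\gamma$, then $\omega_*=0$, and the constant estimator $kI/p$ attains both values.

If $\theta>\sqrt\gamma$, take $f$ from Theorem 2. Its overlap tends to $k\omega$, where $\omega=\omega(b)$. The matrix $\omega\widehat\Pi_f+(1-\omega)kI/p$ also solves (1), for the tractable convex regularizer that equals $\omega f(\Pi)$ at $\omega\Pi+(1-\omega)kI/p$, $\Pi\in\mathcal F^k$, and is infinite elsewhere. By Theorem 2 and bounded convergence, its risk tends uniformly to $k(1-\omega^2)$. Letting $b\downarrow b_*$ gives both equalities. ∎
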